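# The Variance Term in the Cover–Hart Bound for Normal Categories

Claude

*Autonomous unpublished manuscript*

**Abstract**—With $M$ categories and Bayes error $R^*$, the large sample error $R$ of the nearest neighbor rule is at most $R^*(2-MR^*/(M-1))$. This bound is obtained by discarding the variance of the conditional Bayes risk $r^*(x)$. We ask how small that variance can be when the categories are normal with a common covariance. For equal priors and arbitrary distinct means we show that $E[r^*(x)^2]\ge(1-\pi/4)R^*$, and that the constant is best possible for every $M\ge2$ and every dimension. Hence $R\le\bigl(2-(1-\pi/4)M/(M-1)\bigr)R^*<1.786\,R^*$. This last factor is tight for $M=2$; for $M\ge3$ the best factor is at least $\pi/2$, and we do not determine it. In the same model we obtain the sharp linear bound on $E\varphi(r^*)$ for every continuous concave $\varphi$ vanishing at zero. Unequal priors are treated with a constant of the correct order in their ratio. For two log-concave categories with arbitrary priors, we find the sharp nearest neighbor factor in terms of the division of the Bayes error between the categories.

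## I. INTRODUCTION

Two numbers enter the large sample analysis of the nearest neighbor (NN) rule by Cover and Hart [1]: the mean and the variance of the conditional Bayes risk $r^*(x)$. Only the mean survives in their bound. For arbitrary distributions nothing is lost, because $r^*$ may be constant. But a constant $r^*$ makes every observation equally ambiguous, and categories that consist of a prototype plus noise do not seem to behave in this way. Between two regions of near certainty there should be a region of real doubt.

Does such a model force the discarded term to be large? For two normal categories this is a question about a single integral. For many categories the answer is less clear. One can imagine a configuration in which almost every observation has one dominant explanation and a great many individually negligible rivals. The rivals would produce the Bayes errors, while $r^*$ remained small nearly everywhere. We shall show that for equiprobable normal categories with a common covariance this cannot happen, however many means there are and however they are arranged.

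The NN rule under normal statistics was examined numerically by Fix and Hodges [2]. In the large sample limit the rule amounts to drawing a category from the posterior distribution, and the factor two has reappeared in this form in the study of stochastic decoders [3], [4]. The closest work known to us is that of Alvarado, Brännström, Agrell, and Koch [5]. For a fixed one-dimensional constellation in vanishing normal noise, they found the exact asymptotic forms of the equivocation, the mean square error, and the Bayes error. In particular, the equivocation is asymptotic to $\pi R^*$. Our constants are limits of this kind. What is new is that they give inequalities at every noise level, uniformly in the number, dimension, and arrangement of the means.

The proof passes through the rule with a reject option, studied by Chow [6] and, for channel coding, by Forney [7]. Forney's random coding exponents for undetected error and for total error differ by exactly the normalized logarithm of the threshold; see also [8]. We prove a corresponding inequality between the probabilities themselves, for every individual code on the Gaussian channel.

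Section III contains the geometric lemma on which this rests. Section IV derives the bounds on the distribution of $r^*$, and Section V applies them to the NN rule. Tightness is established in Section VI. Section VII treats two log-concave categories by a different argument.

## II. THE MODEL AND THE RISKS

Let category $i\in\{1,\dots,M\}$, $M\ge2$, have prior probability $\eta_i>0$ and density $f_i$ on $\mathbb R^d$. Put

$$g_i=\eta_if_i,\qquad f=\sum_i g_i,\qquad \hat\eta_i=g_i/f .$$

Expectations are taken with respect to $f$, and logarithms are natural. The conditional and overall Bayes risks are

$$r^*(x)=1-\max_i\hat\eta_i(x),\qquad R^*=Er^* .$$

We use the following result of [1, Sec. VI]. If the densities are continuous almost everywhere, the probability of error of the NN rule converges, as the sample size grows, to

$$R=Er(x),\qquad r(x)=1-\sum_i\hat\eta_i(x)^2, \tag{1}$$

and $R\ge R^*$. The Cauchy–Schwarz inequality, applied to the $M-1$ smaller posterior probabilities, gives

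$$R\le 2R^*-\frac{M}{M-1}\,E[(r^*)^2], \tag{2}$$

with equality when $M=2$. The bound of [1] follows on replacing $E[(r^*)^2]$ by $(R^*)^2$.

By the *normal model* we mean that the $f_i$ are normal with distinct means $\mu_i$ and a common nonsingular covariance. An invertible linear change of coordinates does not alter the distribution of the posterior probabilities, so we take the covariance to be the identity. The imbalance of the priors is measured by

$$\kappa=\max_{i,j}\eta_i/\eta_j .$$

If the statistician may decline to classify at cost $\rho$, the minimum risk is [6]

$$G(\rho)=E\min\{r^*,\rho\}\le R^*. \tag{3}$$

For $0<\rho\le\frac12$, put $\lambda=(1-\rho)/\rho$ and $h_i=f-g_i$. The optimal rule decides $i$ on the set

$$K_i=\{x:\lambda h_i(x)\le g_i(x)\}$$

and rejects outside these sets. This is Forney's decoder with threshold $\lambda\ge1$. In the normal model the $K_i$ are disjoint up to null sets. The probability of failing to decide correctly and the probability of deciding wrongly are, respectively,

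$$P_t(\lambda)=\sum_i\int_{K_i^c}g_i\,dx,\qquad P_u(\lambda)=\sum_i\int_{K_i}h_i\,dx. \tag{4}$$

We call them the total and the undetected error probabilities.

## III. A LEMMA ON NORMAL MEASURE

We compare the mass that all competing categories place inside $K_i$ with the mass that category $i$ places outside it.

*Lemma (Exchange Across the Boundary)*

Let $\gamma$ be the standard normal distribution on $\mathbb R^d$. Let $a_1,\dots,a_m$ be nonzero vectors, and let $c_1,\dots,c_m\ge1$. Define

$$L_j(x)=e^{\langle a_j,x\rangle-|a_j|^2/2},\qquad q=\sum_jc_jL_j,\qquad K=\{x:q(x)\le1\}.$$

Then

$$\int_Kq\,d\gamma\le\gamma(K^c). \tag{5}$$

*Remark:* For one competitor, a reflection proves (5). For many competitors the reflected masses overlap, and the point of the proof is that together they still fit under $\gamma$. The use of the nearest point of a convex set to organize the normal measure of its exterior comes from work on Gaussian surface area, notably that of Nazarov [9].

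*Proof:* The set $K$ is closed and convex, and we may suppose it nonempty. Let $x^*$ denote the point of $K$ nearest to $x$. We shall show that, for each $j$,

$$\int_KL_j(x)\,d\gamma(x)\le\int_{K^c}L_j(x^*)\,d\gamma(x). \tag{6}$$

Multiplying by $c_j$ and summing then proves (5), because $q(x^*)\le1$.

Fix $j$ and put $a=|a_j|$. Choose orthonormal coordinates $x=(t,z)$ with the $t$ axis in the direction of $a_j$, so that $L_j=e^{at-a^2/2}$. Since $c_j\ge1$, we have $L_j\le1$ on $K$. Hence $t\le a/2$ on $K$.

Consider a value of $z$ for which the line $\{(t,z):t\in\mathbb R\}$ meets $K$. Let $b\le a/2$ be the largest $t$ with $(t,z)\in K$. For $v>0$,

$$
\begin{aligned}
L_j(b-v,z)\,e^{-(b-v)^2/2}
&=e^{ab-a^2/2}\,e^{-(b+v)^2/2}\,e^{v(2b-a)}\\
&\le e^{ab-a^2/2}\,e^{-(b+v)^2/2}.
\end{aligned}\tag{7}
$$

The point $x=(b+v,z)$ lies outside $K$, and its distance from $K$ is at most $v$. The first coordinate of $x^*$ is therefore at least $b$, so that

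$$e^{ab-a^2/2}\le L_j(x^*). \tag{8}$$

Combine (7) and (8) and integrate over $v>0$. The half-line $t\le b$ contains the part of the line lying in $K$, while the half-line $t>b$ lies in $K^c$. Thus (6) holds along this line. Lines that miss $K$ contribute nothing to the left side of (6). Integration over $z$ completes the proof. ∎

## IV. THE DISTRIBUTION OF THE CONDITIONAL BAYES RISK

For a function $\varphi$ on $[0,1]$, write

$$c(\varphi)=\frac12\int_0^{1/2}\frac{\varphi(r)}{[r(1-r)]^{3/2}}\,dr. \tag{9}$$

*Theorem 1*

In the normal model, with any $M\ge2$ and $d\ge1$,

$$\lambda P_u(\lambda)\le P_t(\lambda)\qquad\text{for all }\lambda\ge\kappa, \tag{10}$$

and

$$\frac{G(\rho)}{\sqrt{\rho(1-\rho)}}\quad\text{is nondecreasing on }\ 0<\rho\le\frac1{1+\kappa}. \tag{11}$$

If the priors are equal, then every continuous concave function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ satisfies

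$$E\varphi(r^*)\le c(\varphi)\,R^*. \tag{12}$$

For each $M$, $d$, and $\varphi$, the constant in (12) cannot be reduced.

*Remarks:* For general distributions, the best linear bound of this type has the constant $\varphi'(0)$, which may be infinite. Theorem 1 replaces it by the value belonging to two widely separated normal categories. The constant $c(\varphi)$ is finite whenever $\varphi(r)=O(r^{\alpha})$ at zero for some $\alpha>\frac12$.

*Proof:* Fix $i$ and move the origin to $\mu_i$. Then $g_i\,dx=\eta_i\,d\gamma$, and

$$\frac{\lambda h_i}{g_i}=\sum_{j\ne i}\frac{\lambda\eta_j}{\eta_i}\,L_j,\qquad a_j=\mu_j-\mu_i .$$

For $\lambda\ge\kappa$ every coefficient is at least one. The lemma gives $\lambda\int_{K_i}h_i\le\int_{K_i^c}g_i$. Summing over $i$ proves (10).

Next define, for $\lambda\ge1$,

$$\Psi(\lambda)=\sum_i\int\min\{g_i,\lambda h_i\}\,dx=P_t(\lambda)+\lambda P_u(\lambda). \tag{13}$$

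The difference $g_i-\lambda h_i$ can be positive only if $\hat\eta_i>\frac12$. Consequently,

$$\sum_i\min\{g_i,\lambda h_i\}=f-\sum_i(g_i-\lambda h_i)_+=f\,\min\{1,(1+\lambda)r^*\}.$$

With $\rho=1/(1+\lambda)$, it follows that

$$\frac{\Psi(\lambda)}{\sqrt\lambda}=\frac{G(\rho)}{\sqrt{\rho(1-\rho)}}. \tag{14}$$

The function $\Psi$ is concave and locally absolutely continuous. Keeping the sets $K_i$ fixed while changing the threshold to $\lambda'$ shows that

$$\Psi(\lambda')\le P_t(\lambda)+\lambda'P_u(\lambda),$$

with equality at $\lambda'=\lambda$. Hence $\Psi'(\lambda)=P_u(\lambda)$ wherever the derivative exists. By (10) and (13), $2\lambda\Psi'(\lambda)\le\Psi(\lambda)$ for almost every $\lambda\ge\kappa$. Thus $\Psi(\lambda)/\sqrt\lambda$ is nonincreasing on $[\kappa,\infty)$, and (11) follows from (14).

Now suppose $\kappa=1$. By (3) and (11),

$$G(\rho)\le2\sqrt{\rho(1-\rho)}\,R^*,\qquad0<\rho\le\tfrac12. \tag{15}$$

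We use the standard representation of a concave function as a mixture of elementary ones; see, for example, [10]. Let $\alpha$ be the left derivative of $\varphi$ at $\frac12$, and let $m$ be the nonnegative measure $-\varphi''$ on $(0,\frac12)$. Then

$$\varphi(r)\le\alpha r+\int\min\{r,\rho\}\,m(d\rho). \tag{16}$$

Equality holds for $r\le\frac12$. For $r>\frac12$ the right side is a supporting line of $\varphi$ at $\frac12$. Taking expectations and using (15),

$$E\varphi(r^*)\le\Bigl(\alpha+\int2\sqrt{\rho(1-\rho)}\,m(d\rho)\Bigr)R^*. \tag{17}$$

The functions $r[r(1-r)]^{-3/2}$ and $[r(1-r)]^{-3/2}$ have the antiderivatives $2\sqrt{r/(1-r)}$ and $2(2r-1)/\sqrt{r(1-r)}$. Hence $c$ takes the value $1$ on the function $r$, and the value $2\sqrt{\rho(1-\rho)}$ on the function $\min\{r,\rho\}$. By the equality case of (16) and Tonelli's theorem, the coefficient in (17) is $c(\varphi)$. This proves (12). Tightness is shown in Section VI. ∎

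*Corollary*

In the normal model with equal priors, for every $\lambda\ge1$,

$$P_u(\lambda)\le R^*/\sqrt\lambda,\qquad P_t(\lambda)\le2\sqrt\lambda\,R^*. \tag{18}$$

The equivocation of the true category $\theta$ satisfies

$$H(\theta\mid x)\le\bigl(\pi+\log(M-1)\bigr)R^*. \tag{19}$$

*Remark:* Both statements apply to every code with distinct, equiprobable codewords on the additive white Gaussian noise channel. Inequality (19) replaces the binary entropy of $R^*$ in Fano's inequality, which is of order $R^*\log(1/R^*)$, by $\pi R^*$.

*Proof:* By (14) and (15), $\Psi(\lambda)\le2\sqrt\lambda R^*$. By (10) and (13), both $2\lambda P_u$ and $P_t$ are at most $\Psi(\lambda)$. This gives (18).

For each $x$, the entropy of the posterior distribution is at most $H_2(r^*)+r^*\log(M-1)$, where $H_2$ is the binary entropy. For $\varphi=H_2$ we have $\alpha=0$ and $m(d\rho)=d\rho/[\rho(1-\rho)]$. The coefficient in (17) is then

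$$\int_0^{1/2}\frac{2\,d\rho}{\sqrt{\rho(1-\rho)}}=\pi .$$

This proves (19). ∎

## V. THE VARIANCE TERM AND THE NEAREST NEIGHBOR RISK

We can now answer the question of Section I. Let $R_2^*$ be the probability that the true category is not among the two with the largest posterior probabilities.

*Theorem 2*

In the normal model, with any $M\ge2$ and $d\ge1$, put

$$\beta=\frac{2}{1+\kappa}\Bigl(1-\frac\pi4\Bigr).$$

Then

$$\operatorname{Var}r^*\ge R^*(\beta-R^*), \tag{20}$$

and

$$R^*\le R\le R^*\Bigl(2-\frac{M}{M-1}\max\{\beta,R^*\}\Bigr). \tag{21}$$

For equal priors, the constant $\beta=1-\pi/4$ in (20) is best possible for every $M$ and $d$, and in addition

$$R\le\frac\pi2R^*+R_2^*. \tag{22}$$

*Remarks:* With equal priors, (21) improves on the bound of [1] whenever $R^*<1-\pi/4=0.2146\ldots$. The resulting factor is $\pi/2$ for $M=2$, less than $1.679$ for $M=3$, and less than $1+\pi/4$ for every $M$.

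The variance inequality also has a direct interpretation. In the large sample limit, the probability that the Bayes rule is right and the NN rule wrong is $E[r^*(1-r^*)]$. For general distributions this can be almost $R^*$. For equal priors, (20) says exactly that it is at most $(\pi/4)R^*$.

*Proof:* Put $\rho_0=1/(1+\kappa)\le\frac12$. For $\rho=u\rho_0$ with $0<u\le1$, (3) and (11) give

$$G(\rho)\le R^*\sqrt{\frac{u(1-u\rho_0)}{1-\rho_0}}\le R^*\sqrt{u(2-u)}.$$

The second inequality holds because $(1-u\rho_0)/(1-\rho_0)$ is nondecreasing in $\rho_0$. Since $r^2=2\int_0^1(r-\rho)_+\,d\rho$ and $E(r^*-\rho)_+=R^*-G(\rho)$, we obtain

$$
E[(r^*)^2]\ge2\int_0^{\rho_0}\bigl(R^*-G(\rho)\bigr)\,d\rho
\ge2\rho_0R^*\int_0^1\bigl(1-\sqrt{u(2-u)}\bigr)\,du=\beta R^*. \tag{23}
$$

This is (20). Combining (23) and $E[(r^*)^2]\ge(R^*)^2$ with (2) gives (21).

For equal priors, (23) is the case $\varphi(r)=r(1-r)$ of (12), for which $c(\varphi)=\pi/4$. Its tightness therefore follows from that of Theorem 1.

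To prove (22), let $p_1\ge p_2$ be the two largest posterior probabilities, and put $\delta=1-p_1-p_2$. Then $E\delta=R_2^*$, $p_1=1-r^*$, and $p_2=r^*-\delta$. If $r^*\le\frac12$,

$$r(x)\le1-p_1^2-p_2^2=2r^*(1-r^*)+\delta(2r^*-\delta)\le2r^*(1-r^*)+\delta .$$

If $r^*>\frac12$, we use instead

$$r(x)\le1-\tfrac12(1-\delta)^2\le\tfrac12+\delta .$$

Thus $r(x)\le\varphi(r^*)+\delta$, where $\varphi(r)$ equals $2r(1-r)$ for $r\le\frac12$ and equals $\frac12$ thereafter. This function is concave, and $c(\varphi)=\pi/2$. Now (12) gives (22). ∎

## VI. EXAMPLES

We first show that every well separated configuration is nearly extremal. Fix $M$, take equal priors, and let

$$\Delta=\min_{i\ne j}|\mu_i-\mu_j|\to\infty .$$

We claim that, for every Lipschitz function $\varphi$ with $\varphi(0)=0$,

$$E\varphi(r^*)/R^*\to c(\varphi). \tag{24}$$

For a positive vector $v$ with coordinate sum $S$, put $T(v)=S\,\varphi(1-\max_iv_i/S)$. Then $E\varphi(r^*)=\int T(g_1,\dots,g_M)\,dx$.

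Consider one pair of categories whose means are at distance $a$, and put $t=\log(g_i/g_j)$. The measure $\sqrt{g_ig_j}\,dx$ is a multiple of the normal law centered at the midpoint of the means. Under that law $t$ is normal with mean zero and variance $a^2$. Hence

$$
\frac{\int T(g_i,g_j)\,dx}{\int\min\{g_i,g_j\}\,dx}
=\frac{\int2\cosh(t/2)\,\varphi\bigl(1/(1+e^{|t|})\bigr)\,e^{-t^2/2a^2}\,dt}{\int e^{-|t|/2}\,e^{-t^2/2a^2}\,dt}. \tag{25}
$$

As $a\to\infty$, the denominator on the right tends to $4$. By dominated convergence and the substitution $r=1/(1+e^{|t|})$, the numerator tends to $4c(\varphi)$.

For $M\ge3$, let $v_{(3)}$ be the third largest coordinate of $v$, and let $A$ be the Lipschitz constant of $\varphi$. Deleting all but the two largest coordinates changes $S$ by at most $Mv_{(3)}$, and changes the argument of $\varphi$ by at most $Mv_{(3)}/S$. It therefore changes $T$ by at most $2AMv_{(3)}$. Each of the other pairs satisfies $|T(v_i,v_j)|\le Av_{(3)}$. Consequently,

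$$\Bigl|T(v)-\sum_{i<j}T(v_i,v_j)\Bigr|\le C\,v_{(3)}, \tag{26}$$

where $C$ depends only on $M$ and $A$. Completing the square gives

$$\int g_{(3)}\,dx\le\sum_{i<j<l}\int(g_ig_jg_l)^{1/3}\,dx\le\binom M3e^{-\Delta^2/6}. \tag{27}$$

On the other hand, the closest pair gives

$$R^*\ge\int\min\{g_i,g_j\}\,dx=e^{-\Delta^2/8-O(\log\Delta)} .$$

The error in (26) thus integrates to $o(R^*)$. Taking $\varphi(r)=r$ shows that $\sum_{i<j}\int\min\{g_i,g_j\}\,dx$ is asymptotic to $R^*$. Summing over pairs with the aid of (25) now proves (24).

A continuous concave $\varphi$ is the increasing limit of its dyadic piecewise linear interpolants. Applying (24) to these, and using monotone convergence in (9), proves the tightness asserted in Theorems 1 and 2. Also, $r(x)\ge2r^*(1-r^*)$, and $R_2^*=o(R^*)$ by (27). Together with (22) and (24), this gives

$$R/R^*\to\pi/2. \tag{28}$$

The dependence of Theorem 2 on the priors is of the correct order. Take two categories with prior ratio $\kappa$ and let their means merge. Then $r^*$ tends to the constant $1/(1+\kappa)$. Thus no constant larger than $1/(1+\kappa)$ can replace $\beta=0.429\ldots/(1+\kappa)$.

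The common covariance cannot be dispensed with. On the line, take equal priors and centered normal densities $f_1,f_2$ with standard deviations $\varepsilon$ and $1$. Put $\ell=\varepsilon\sqrt{2\log(1/\varepsilon)}$, and let $\varepsilon\to0$. For each fixed $u<1$, the ratio $f_1/f_2$ tends to infinity uniformly on $|x|\le u\ell$. The mass of $f_1$ outside $[-\ell,\ell]$ is $o(\ell)$. Hence both

$$2R^*=\int\min\{f_1,f_2\}\,dx\qquad\text{and}\qquad R=\int\frac{f_1f_2}{f_1+f_2}\,dx$$

are asymptotic to $2\ell f_2(0)$, and $R/R^*\to2$.

## VII. TWO LOG-CONCAVE CATEGORIES

In the last example, almost all the Bayes errors fall on one category. For two log-concave categories, this is the only way in which the factor two can be approached. We use Prékopa's theorem [11]: if a function of $(t,x)$ is log-concave, then its integral over $x$ is log-concave in $t$.

*Theorem 3*

Let $M=2$, let $f_1$ and $f_2$ be log-concave densities on $\mathbb R^d$, and let the priors be arbitrary, with $R^*>0$. Fix a Bayes rule, possibly randomized at ties. Let $sR^*$ be the probability that an individual belongs to category 1 and is misclassified by this rule. Then

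$$R\le2\,\Gamma(1+s)\,\Gamma(2-s)\,R^*=\frac{2\pi s(1-s)}{\sin\pi s}\,R^*, \tag{29}$$

the factor being $2$ when $s$ is $0$ or $1$. For every $s\in(0,1)$ there is a sequence of pairs of normal categories, with suitable priors, along which the share of category 1 tends to $s$ and $R/R^*$ tends to this factor.

*Remarks:* The factor is less than two for $0<s<1$, and is $\pi/2$ for $s=\frac12$. In particular, $R\le(\pi/2)R^*$ for two equiprobable translates of any even log-concave density. Indeed, reflection through the midpoint interchanges the categories, so the Bayes rule with fair tie breaking has $s=\frac12$.

*Proof:* Log-concave densities are continuous almost everywhere, so (1) applies. Put

$$B(t)=\int\min\{e^tg_1,g_2\}\,dx .$$

The integrand is log-concave in $(t,x)$, so $\log B$ is a finite concave function. Using the given Bayes rule to choose between the two terms of the minimum yields

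$$B(t)\le R^*(se^t+1-s),$$

with equality at $t=0$. The right derivative of $\log B$ at zero is therefore at most $s$, and its left derivative is at least $s$. By concavity,

$$B(t)\le R^*e^{st}\qquad\text{for all }t. \tag{30}$$

For $u,v\ge0$, direct integration gives

$$\frac{2uv}{u+v}=\int_0^\infty\frac{4\min\{\lambda u,v\}}{(1+\lambda)^3}\,d\lambda,$$

where the left side is zero if $u=v=0$. Thus, by (1) and (30),

$$R=\int_0^\infty\frac{4B(\log\lambda)}{(1+\lambda)^3}\,d\lambda\le R^*\int_0^\infty\frac{4\lambda^s}{(1+\lambda)^3}\,d\lambda=2\,\Gamma(1+s)\,\Gamma(2-s)\,R^* .$$

For tightness, take normal categories with identity covariance, means at distance $a$, and prior ratio $\eta_1/\eta_2=e^{(1/2-s)a^2}$. Under the normalized measure $g_1^sg_2^{1-s}\,dx$, the variable $t=\log(g_1/g_2)$ is normal with mean zero and variance $a^2$. Let $a\to\infty$. After division by a common factor, the Bayes errors on categories 1 and 2 and the NN error tend, respectively, to

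$$\int_{-\infty}^0e^{(1-s)t}\,dt=\frac1{1-s},\qquad\int_0^\infty e^{-st}\,dt=\frac1s,\qquad\int_{-\infty}^\infty\frac{2e^{(1-s)t}}{1+e^t}\,dt=\frac{2\pi}{\sin\pi s}.$$

The share of category 1 tends to $s$, and $R/R^*$ tends to the factor in (29). ∎

## VIII. CONCLUSIONS

For equiprobable normal categories with a common covariance, the second moment of the conditional Bayes risk is at least $(1-\pi/4)R^*$. No arrangement of the means, in any number or dimension, gives a smaller ratio than the limit for two widely separated categories. The same pair is extremal for every concave function covered by Theorem 1. In this model, then, the NN error stays a fixed fraction below twice the Bayes error, and no rule can reduce it by more than $44$ percent.

The variance question is settled for equal priors, but the best NN factor is not. Let $C_M$ be the supremum of $R/R^*$ over this model. From (21) and (28),

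$$\frac\pi2\le C_M\le2-\Bigl(1-\frac\pi4\Bigr)\frac{M}{M-1}.$$

The two ends agree only for $M=2$. By (22), the excess of $R$ over $(\pi/2)R^*$ is at most the probability that the true category ranks third or lower. We do not know whether $C_M=\pi/2$ for every $M$.
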